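# Minimax Rates for the Proportional Hazards Model with Additive Errors in the Failure Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Failure times are often recorded with error. This paper studies how well the coefficients of a proportional hazards model can then be estimated without validation data. The errors are additive and independent, and the baseline hazard is unknown, $s$–Hölder, and bounded away from zero and infinity. Suppose that the covariate takes $k$ values in $\mathbb R^p$, and that the error density is known, positive, regular in its tails and ordinary smooth of order $\alpha>1$. Near a generic coefficient vector the minimax rate is $n^{-1/2+\gamma}$, where
$$\gamma=\frac{(4\alpha-4s-7)_+}{8\alpha+8s+2}\left\{\frac{(\alpha-s-2)_+}{\alpha-1}\right\}^{k-p-1}.$$
The upper and lower bounds match up to constants, except for a logarithmic factor in one boundary case. With normal errors and finitely many covariate values, no polynomial rate is possible. In contrast, one continuous covariate with a nonzero effect permits the rate $n^{-1/2+\epsilon}$ for every $\epsilon>0$, even under an unknown sub–Gaussian error distribution.

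**Keywords:** Cox model, Deconvolution, Outcome measurement error, Minimax rates, Moment matching

## 1 Introduction

The proportional hazards (PH) model of Cox (1972) gives a subject with covariates $\mathbf x$ the hazard $\lambda(t)\exp\{\mathbf x'\beta\}$. Much of its appeal is that $\beta$ can be estimated at the rate $n^{-1/2}$ whatever the baseline $\lambda$ may be. This presumes that the failure times are recorded correctly. In registries and health records, however, the date of onset or of the event is often uncertain. Hanson, Jara and Zhao (2012), who analyze cancer registry data with a stratified PH model and nonparametric baselines, close their paper by pointing to measurement error in the recorded times as an extension under study. Any such extension, Bayesian or not, depends on how much information about $\beta$ is left.

The existing literature gives partial answers. Skinner and Humphreys (1999) work with a Weibull baseline, and Chesher et al. (2002) give small–variance approximations. Abrevaya and Hausman (1999) show that a rank estimator recovers $\beta$ up to scale, which does not determine any hazard ratio. Oh et al. (2018) reduce the bias of the Cox estimator by simulation and extrapolation, and Oh et al. (2019) obtain consistency from a validation sample. Li et al. (2019) develop Bayesian models for misclassified interval–censored outcomes. We know of no result giving the attainable rate for $\beta$ when the baseline is nonparametric and only the contaminated times are available.

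In this paper that rate is found for covariates with finitely many values and known ordinary smooth errors. Root–$n$ estimation can be impossible, and the loss depends on the number of covariate values. When $s<\alpha-2$, each additional value multiplies the deficit in the exponent by $(\alpha-s-2)/(\alpha-1)$. The reason is that a change in $\beta$ can be imitated by oscillations of the baseline at several widely separated frequencies, and each additional covariate value forces one more frequency to be used.

Several ingredients are borrowed. For two groups the exponent is that of a quadratic functional of a deconvolved survival function (Butucea 2007; see also Bickel and Ritov 1988; Birgé and Massart 1995). Our pilots are deconvolution kernel estimators (Stefanski and Carroll 1990; Fan 1991). The estimating functions start from higher–order orthogonality (Mackey et al. 2018; Bonhomme et al. 2024). The lower bound uses random signs (Ingster and Suslina 2003) and moment matching (Lepski et al. 1999), and its superposed oscillations are in the spirit of Nash (1954). To our knowledge, the multi–frequency constructions and the resulting geometric sequence of exponents are new.

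Section 2 states the model and the theorems, and Section 3 constructs the estimator. Section 4 gives examples and treats strata and censoring. Section 5 discusses limitations. The theorems are proved in the appendices.

## 2 The model and the main results

### 2.1 The proportional hazards model with mismeasured times

We observe $n$ independent copies of $(Y,\mathbf X)$, where
$$Y=T+U,\qquad P(T>t\mid \mathbf X=\mathbf x)=\exp\{-e^{\mathbf x'\beta}\Lambda(t)\},\qquad \Lambda(t)=\int_0^{t\vee0}\lambda(u)\,du. \tag{1}$$
The error $U$ is independent of $(T,\mathbf X)$, and the distribution of $\mathbf X$ is fixed.

**Definition 1.** *For $s\ge0$ and $L>1$, $\mathcal H(s,L)$ is the set of hazards on $[0,\infty)$ with $1/L\le\lambda\le L$. If $s>0$, we also require that the derivatives of order at most $m=\lceil s\rceil-1$ are bounded by $L$, and that $|\lambda^{(m)}(t)-\lambda^{(m)}(u)|\le L|t-u|^{s-m}$.*

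Let $\phi_U(\xi)=\mathbb E e^{i\xi U}$ and let $\alpha>1$. The first condition below is used for upper bounds and the second for lower bounds.

**(E1)** $\mathbb E|U|<\infty$ and $|\phi_U(\xi)|\ge c(1+|\xi|)^{-\alpha}$ for all $\xi$.

**(E2)** $|\phi_U(\xi)|\le C(1+|\xi|)^{-\alpha}$ for all $\xi$, and $U$ has a positive continuous density $g$. Outside some bounded interval, $g$ is smooth and $(g^{(l)})^2/g$ is integrable for every $l$.

Both conditions hold for the symmetric gamma laws, $\phi_U(\xi)=(1+\sigma^2\xi^2)^{-\alpha/2}$, of which $\alpha=2$ is the Laplace law. The normal and logistic laws satisfy (E2) for every $\alpha$.

### 2.2 Covariates with finitely many values

Let $\mathbf X$ take the values $\mathbf x_1,\dots,\mathbf x_k\in\mathbb R^p$ with positive probabilities, and suppose that these points lie in no affine hyperplane. Set $q=k-p+1\ge2$ and $\theta_j=\exp\{\mathbf x_j'\beta\}$.

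**Definition 2.** *A vector $\beta$ is regular if $\theta_1,\dots,\theta_k$ are distinct and the $k\times k$ matrix with rows $(1,\theta_j,\dots,\theta_j^{q-2},\mathbf x_j')$ is invertible.*

If $p=1$, every $\beta\ne0$ is regular, because the $(k-1)$th derivative of $\log\theta$ never vanishes. In general, the regular vectors form an open set whose complement has measure zero. Indeed, the determinant is a linear combination of the functions $\exp\{\sum_{m=1}^{q-2}m\,\mathbf x_{j_m}'\beta\}$, over the ordered index sets whose complement is affinely independent. These sets are the bases of a matroid, so one exponent is strictly largest when the $\mathbf x_j'\beta$ are distinct (Gale 1968). The determinant is therefore a nonzero analytic function of $\beta$.

Let $\mathcal B$ be a closed ball of positive radius consisting of regular vectors. With the convention $0^0=1$, define
$$\delta_n=n^{-1/2+\gamma},\qquad \gamma=\frac{(4\alpha-4s-7)_+}{8\alpha+8s+2}\left\{\frac{(\alpha-s-2)_+}{\alpha-1}\right\}^{q-2}. \tag{2}$$
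The next two theorems are proved in Appendices A and B. In both, the supremum is over $\beta\in\mathcal B$ and $\lambda\in\mathcal H(s,L)$. Estimators may depend on $s$, $L$, $\mathcal B$ and the law of $U$.

**Theorem 1.** *Under (E2), there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat\beta}\ \sup_{\beta,\lambda}P\{|\hat\beta-\beta|\ge c\,\delta_n\}\ge1/3 .$$

**Theorem 2.** *Under (E1), the estimator of Section 3 satisfies*
$$\lim_{C\to\infty}\ \limsup_{n\to\infty}\ \sup_{\beta,\lambda}P\{|\hat\beta-\beta|>C\delta_n\}=0,$$
*with one exception. If $q\ge3$ and $s=\alpha-2$ is not an integer, the statement holds with $(\log n/n)^{1/2}$ in place of $\delta_n$.*

Under both conditions, and outside the exceptional case, $\delta_n$ is thus the minimax rate. Root–$n$ estimation is then possible exactly when $s\ge\alpha-7/4$ if $q=2$, and exactly when $s\ge\alpha-2$ if $q\ge3$. Since $\gamma\to1/2$ as $\alpha\to\infty$, Theorem 1 also gives the following.

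**Corollary 1.** *Let $U$ be normal or logistic with known scale, and let $\mathbf X$ take finitely many values as above. For any $s\ge0$ and $\epsilon>0$, no estimator converges at the rate $n^{-\epsilon}$ uniformly over $\mathcal B\times\mathcal H(s,L)$.*

Both proofs use the same frequencies. Put $a=\alpha-1$ and $r=s+1$. Suppose that $q=2$ and $a\ge r-1/4$, or that $q\ge3$ and $a>r$. Define
$$\omega_*=\omega_{q-2}=n^{1/(2a+2r+1/2)},\qquad \omega_{q-3}^{\,a}=\omega_*^{\,a-r+1/4},\qquad \omega_{i-1}^{\,a}=\omega_i^{\,a-r}\quad(1\le i\le q-3), \tag{3}$$
where only the first equation is used if $q=2$. The ratios $\omega_i/\omega_{i-1}$, with $\omega_{-1}=1$, are positive powers of $n$. Set
$$\varepsilon_i=\omega_i^{-r},\qquad \varepsilon_*=\varepsilon_{q-2},\qquad \Pi_0=1,\qquad \Pi_i=\varepsilon_0\cdots\varepsilon_{i-1}.$$
Direct substitution gives
$$\delta_n=\Pi_{q-2}\,\varepsilon_*^2,\qquad N:=n^{1/2}\delta_n=\Pi_{q-2}\,\omega_*^{a-r+1/4}=\Pi_{i+1}\,\omega_i^{a}\quad(0\le i\le q-3). \tag{4}$$
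Informally, $\delta_n$ is the size of the interaction of order $q$ among oscillations with amplitudes $\varepsilon_i$. The second identity says that the lower–order interactions lie at the limit of detection.

### 2.3 A continuous covariate

The limit $k\to\infty$ in (2) suggests that a continuous covariate removes the polynomial loss. This is so, even for normal errors. Write $\mathbf X=(X_1,\mathbf X_2)$ and $\beta=(\beta_1,\beta_2)$, where $X_1$ is scalar and $\mathbf X_2$ may be absent. The following theorem is proved in Appendix C.

**Theorem 3.** *Let $\mathbf X$ be bounded and let $\mathbf X_2$ have a nonsingular covariance matrix. Suppose that the law of $X_1$ given $\mathbf X_2$ dominates a fixed positive multiple of Lebesgue measure on a fixed interval. Let $\beta$ range over a compact set on which $\beta_1\neq0$, and let $\lambda$ range over $\mathcal H(0,L)$. Assume that either*

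(i) *the law of $U$ is known and satisfies (E1) for some $\alpha$, or*

(ii) *the law of $U$ is unknown and ranges over those with $\mathbb E\exp\{U^2/\sigma^2\}\le2$, for a given $\sigma$.*

*Then there is an estimator such that $\sup P\{|\hat\beta-\beta|>n^{-1/2+\epsilon}\}\to0$ for every $\epsilon>0$.*

## 3 Construction of the estimator

This section defines the estimator of Theorem 2. Translate the covariates so that $\mathbf x_1=\mathbf 0$, which changes only $L$. If $q=2$ and $a<r-1/4$, increase $a$ to $r-1/4$, which preserves (E1) and $\delta_n$. We call $q\ge3$, $a\le r$ the *simple case*. In all other cases (3) and (4) apply.

Write $S_j=\exp\{-\theta_j\Lambda\}$. Split the observations in each covariate group into a fixed number of batches of nearly equal size.

### 3.1 Estimating linear functionals

For a compactly supported $\psi$ in the Sobolev space $H^a(\mathbb R)$, with Fourier transform $\hat\psi(\xi)=\int\psi(t)e^{-i\xi t}dt$, define
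$$\psi^\dagger(y)=\int_{-\infty}^y\psi(t)\,dt+R(y),\qquad \hat R(\xi)=\hat\psi(\xi)\,\frac{1-\phi_U(\xi)}{i\xi\,\phi_U(\xi)}. \tag{5}$$
The average of $\psi^\dagger(Y)$ over a batch from group $j$ is called the *batch estimate* of $\int\psi S_j$.

Let $K$ be a smooth, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\lceil r\rceil$. Put $K_\omega=\omega K(\omega\,\cdot)$, and let $\hat S_{j,\omega}(t)$ be the batch estimate of $(K_\omega*S_j)(t)$.

### 3.2 Estimating the baseline

Fix a smooth function $\chi$ supported in $(1,4)$ and equal to one on $[2,3]$. Fix a probability density $w=w_0^2$, with $w_0$ smooth and supported in $(2,3)$. Let $\ell$ be smooth and compactly supported, with $\ell(0)=0$ and $\ell=-\log$ on $[e^{-4L},1]$. From the first batch compute
$$\hat\Lambda_\omega=\ell(\chi\hat S_{1,\omega}).$$

Put $\bar\omega=(n/\log n)^{1/(2a+2r+1)}$, $\bar\varepsilon=\bar\omega^{-r}$, $\bar\Lambda=\hat\Lambda_{\bar\omega}$ and $\bar S=e^{-\bar\Lambda}$. In the simple case let $\Lambda_0=\bar\Lambda$. Otherwise let $\Lambda_i=\hat\Lambda_{\omega_i}$ for $0\le i\le q-3$, and let $\Lambda_{q-2}=\bar\Lambda$.

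### 3.3 Building the estimating functions

Fix a trial value $b\in\mathcal B$ and put $\vartheta_j=\exp\{\mathbf x_j'b\}$. The span of $1,e^{-\vartheta_1u},\dots,e^{-\vartheta_ku}$ is translation invariant. It has a basis
$$e_m(u)=c_{m0}+\sum_{j=1}^kc_{mj}e^{-\vartheta_ju},\qquad e_m^{(h)}(0)=1\{h=m\}\quad(0\le m,h\le k).$$
For each of the $p$ indices $l=q,\dots,k$, start from $P_0(t,u)=e_l(u-\Lambda_0(t))$ and $J_{0,m}=1\{m=l\}$. In the simple case set $P=P_0$ and $\hat Q=0$. Otherwise, for $i=1,\dots,q-2$, set
$$J_{i,m}(t)=\partial_u^mP_{i-1}(t,\Lambda_i(t))\quad(0\le m\le k),\qquad P_i(t,u)=\sum_{m=q-i}^kJ_{i,m}(t)\,e_m(u-\Lambda_i(t)), \tag{6}$$
and put $P=P_{q-2}$. Each step re–expands the function around a finer pilot and drops the low–order terms.

Outside the simple case a quadratic correction is also needed. Put $J=J_{q-2,2}$ and $v=wJ/(2\bar S^2)$. Compute $\psi_*=v\,(\hat S_{1,\omega_*}-\bar S)$ from a fresh batch. Then use a further batch to form the batch estimate $\hat Q$ of
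$$Q=\int\psi_*\,(2S_1-K_{\omega_*}*S_1-\bar S), \tag{7}$$
which is an affine functional of $S_1$ once $\psi_*$ is given.

In all cases, write $P(t,u)=A_0(t)+\sum_{j=1}^kA_j(t)e^{-\vartheta_ju}$. With fresh batches, compute
$$\Psi_l(b)=\int wA_0+\sum_{j=1}^k\Big\{\text{batch estimate of }\int wA_jS_j\Big\}-\hat Q .$$

### 3.4 Updating the regression coefficients

Let $\Psi=(\Psi_q,\dots,\Psi_k)'$, and let $\mathbf D(b)$ be the $p\times p$ matrix with rows $\sum_jc_{lj}\vartheta_j\mathbf x_j'$, $l=q,\dots,k$. Start from the least squares slope of $\log\{-\log\hat S_{j,\bar\omega}(2)\}$ on $\mathbf x_j$, projected onto $\mathcal B$. Then repeat
$$b\ \longleftarrow\ \mathrm{proj}_{\mathcal B}\Big[b-\Big(\int w\bar\Lambda\Big)^{-1}\mathbf D(b)^{-1}\Psi(b)\Big] \tag{8}$$
a fixed number of times, specified in Appendix B. The pilots are kept, and all other batches are renewed at each step. If an expression is undefined, return the center of $\mathcal B$.

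## 4 Illustrations

### 4.1 Some explicit rates

Table 1 evaluates (2) for a scalar covariate. With Laplace errors and no smoothness of the baseline, a two–arm comparison has rate $n^{-4/9}$. A third dose level, with a log–linear dose effect, restores $n^{-1/2}$.

| Error law | $s$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| Laplace ($\alpha=2$) | 0 | 4/9 | 1/2 | 1/2 |
| Sum of two Laplace ($\alpha=4$) | 0 | 4/17 | 11/34 | 13/34 |
| Sum of two Laplace | 1 | 8/21 | 29/63 | 92/189 |
| Sum of two Laplace | 2 | 12/25 | 1/2 | 1/2 |

Table 1: The minimax exponent $1/2-\gamma$ for $p=1$ and $\beta\ne0$.

### 4.2 Strata, frailties and censoring

Hanson, Jara and Zhao (2012) use the hazard $\lambda_{0j}(t)\exp\{\mathbf x'\beta+\gamma_i\}$ for year $j$ and county $i$. Suppose that the numbers of years and counties are fixed, that each $\lambda_{0j}\in\mathcal H(s,L)$, and that the frailties are unknown constants with $|\gamma_i|\le C$. Suppose also that all $k$ covariate values have positive probability in some year–county cell.

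Theorems 1 and 2 then hold unchanged. For the upper bound, use that cell alone. For the lower bound, take equal baselines and zero frailties. In particular, when $\gamma>0$, credible sets of diameter $O(n^{-1/2})$ cannot have uniform asymptotic coverage above $2/3$, whatever the prior.

Next suppose that the recorded time $Y$ is right–censored at a time $C^*$ that is always observed and is independent of $(T,U,\mathbf X)$. This describes administrative censoring when the error lies in the time origin. Theorem 1 still holds, because the censored data are a randomized function of the uncensored data.

Theorem 2 still holds if $P(C^*>0)>0$ and $1/\phi_U$ is a polynomial, as it is throughout Table 1. In that case $R$ in (5) is a linear combination of derivatives of $\psi$, so the estimator uses $Y$ only through $Y\wedge4$. It can therefore be applied to the subjects with $C^*>4$. The window $[1,4]$ may be replaced by any compact interval in $(0,\infty)$.

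## 5 Concluding remarks

With additive errors in the failure times, the attainable accuracy for a hazard ratio depends on the covariate design as well as on the error and the baseline. Under (E1) and (E2), the dependence for finite designs is given by (2). Under normal errors, a discrete covariate allows no polynomial rate, whereas a continuous one allows a nearly parametric rate.

The estimators are built to establish rates. The one in Section 3 requires $s$, and the constants in Theorem 3 may be very large. We have not removed the logarithmic gap in the exceptional case of Theorem 2, nor decided whether $\epsilon=0$ is possible in Theorem 3. Multiplicative errors, and censoring of the true time with an exactly known status indicator, define different experiments and are not covered. It is also open whether a tailfree prior on the baseline attains $\delta_n$.

## Appendix A: Proof of Theorem 1

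If $\gamma=0$, take $\lambda\equiv1$ and two coefficient vectors at distance $cn^{-1/2}$. For small $c$, the two samples are within total variation distance $1/3$, even if $T$ is observed. This proves the theorem in that case, so assume from now on that $\gamma>0$.

We construct two coefficient vectors at distance of order $\delta_n$, each paired with a random baseline, such that the resulting samples cannot be told apart. The symbol $\lesssim$ hides constants that do not depend on sample sizes or on the location in time.

### A.1 Three analytic lemmas

Let $\mu_\kappa$ be the $\kappa$th moment of the standard normal distribution.

**Lemma A.1.** *For any positive integers $d$ and $N_0$, there is $\varphi\in C_c^\infty(0,1)$ such that $\int_0^1\{\varphi(y)^\kappa-\mu_\kappa\}y^j\,dy=0$ for $0\le\kappa\le d$ and $0\le j<N_0$.*

*Proof.* Let $z_i$ and $p_i$, $i\le d$, be the Gaussian quadrature nodes and weights of the standard normal law. By Lyapunov's convexity theorem, $[0,1]$ has a measurable partition $\{C_i\}$ with $\int_{C_i}y^jdy=p_i/(j+1)$ for $j<N_0$. The function $\varphi_0=\sum_iz_i1_{C_i}$ satisfies the required equations.

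The functions $\varphi_0^{\kappa-1}y^j$, for $1\le\kappa\le d$ and $j<N_0$, are linearly independent, because each $C_i$ has positive measure and the $z_i$ are distinct. Hence there are $dN_0$ functions $h_l\in C_c^\infty(0,1)$ such that the polynomial map
$$\mathbf c\mapsto\Big(\int\big(\varphi_0+\textstyle\sum_l c_lh_l\big)^\kappa y^j\,dy\Big)_{\kappa,j}$$
has an invertible derivative at $\mathbf 0$. Approximate $\varphi_0$, boundedly and almost everywhere, by functions in $C_c^\infty(0,1)$. The corresponding maps converge in $C^1$ near $\mathbf 0$. By the inverse function theorem, they eventually take the required value. $\square$

**Lemma A.2.** *Split a unit interval with integer endpoints into $\omega$ equal cells $I_c$. Let $u$ be bounded and $1$–periodic, with $\int_0^1u(y)y^jdy=0$ for $j<N_1+\lceil a\rceil$. Let $|A^{(j)}|\le \bar A\,\tilde\omega^{j}$ on the interval for $j\le N_1$, where $\tilde\omega\le\omega$. Then, for every vector $(v_c)$,*
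$$\Big\|\sum_cv_c1_{I_c}\,A\,u(\omega\,\cdot)\Big\|_{H^{-a}}\lesssim \bar A\,\{\omega^{-a}+(\tilde\omega/\omega)^{N_1}\}\,\omega^{-1/2}|v| .$$

*Proof.* On each cell, replace $A$ by its Taylor polynomial of degree $N_1-1$. The $L^2$ norm of the error is bounded by the second term on the right. The resulting function $f$ has $\lceil a\rceil$ vanishing moments on every cell. Its $\lceil a\rceil$–fold primitive is therefore $O(\bar A|v_c|\omega^{-\lceil a\rceil})$ on $I_c$, and zero outside the interval. Interpolating between the resulting bounds for $\|f\|_{L^2}$ and $\|f\|_{H^{-\lceil a\rceil}}$ gives the first term. $\square$

**Lemma A.3.** *Under (E2), every finite signed measure $f$ on $[0,1]$ satisfies $\int(g*f)^2/g_1\lesssim\|f\|_{H^{-\alpha}}^2$, where $g_1=g*1_{[0,1]}$.*

*Proof.* On bounded sets $g_1$ is bounded below, and $\|g*f\|_{L^2}\lesssim\|f\|_{H^{-\alpha}}$ by Plancherel's theorem. For large $|y|$, extend $t\mapsto g(y-t)$ from $[0,1]$ to a compactly supported function with comparable $C^{\lceil\alpha\rceil}$ norm. Duality gives
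$$|g*f(y)|\lesssim\|f\|_{H^{-\alpha}}\sum_{l\le\lceil\alpha\rceil+1}\int_0^1|g^{(l)}(y-t)|\,dt .$$
By the Cauchy–Schwarz inequality, the square of the $l$th integral is at most $g_1(y)\int_0^1\{(g^{(l)})^2/g\}(y-t)\,dt$. Divide by $g_1(y)$ and integrate in $y$. $\square$

### A.2 The two coefficient vectors

Let $\beta^-$ be the center of $\mathcal B$ and put $\theta_j=\exp\{\mathbf x_j'\beta^-\}$. Consider the $k$ equations
$$\exp\{\mathbf x_j'\beta^+\}=\theta_j+\sum_{h=1}^{q-1}y_h\theta_j^h+\delta\,\theta_j^q$$
in the $k$ unknowns $(\beta^+,y_1,\dots,y_{q-1})$. By regularity, they have a smooth solution for small $\delta$, with $y_h=O(\delta)$.

The derivative of $\beta^+$ at $\delta=0$ is not zero. Otherwise a polynomial of degree $q$ without constant term would have $k\ge q$ positive roots. Thus
$$|\beta^+-\beta^-|\asymp\delta,\qquad \theta_j^+:=\exp\{\mathbf x_j'\beta^+\}=\theta_j+\delta\,\pi(\theta_j), \tag{A.1}$$
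where $\pi(\theta)=\sum_{h=1}^q\pi_h\theta^h$ has bounded coefficients. We also write $\theta_j^-=\theta_j$.

### A.3 Matching Laplace transforms

In this subsection $1\ge\varepsilon_0\ge\dots\ge\varepsilon_{q-2}=\varepsilon_*>0$ are arbitrary. Put $\Delta=\Pi_{q-2}\varepsilon_*^2$, so that $\Delta\le\varepsilon_0^q$. We work with polynomials in $Z_0,\dots,Z_{q-2}$. The *size* of a polynomial is its largest absolute coefficient, and $\mathbb E_Z$ treats the $Z_i$ as independent standard normal variables.

Fix an integer $M\ge q$. Let $H_j$ be the monic Hermite polynomials, and put $\tilde H_j=H_j-H_j(0)H_{2M}/H_{2M}(0)$. Then $\tilde H_j$ vanishes at zero and has the parity of $j$. Define
$$B_1=\tilde H_0(Z_0),\qquad B_l=\frac{\tilde H_{1+(l-q)_+}(Z_0)\,Z_1\cdots Z_{(l\wedge q)-2}}{\Pi_{(l\wedge q)-1}}\quad(2\le l\le M),$$
$$V=\sum_{i=0}^{q-2}\varepsilon_iZ_i,\qquad W=\Delta\sum_{l=1}^M\zeta_lB_l .$$
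Each $\Delta B_l$ has size $O(\varepsilon_*)$. Finally, expand in powers of $\theta$:
$$F(\theta)=\exp\big\{-[\theta+\Delta\eta\,\pi(\theta)](V+W)-\Delta\sigma\,\pi(\theta)\big\}-\exp\{-\theta(V-W)\}=\sum_{l\ge1}F_l\,\theta^l .$$

**Lemma A.4.** *There are $c_0\in(0,1)$ and a bounded analytic function $\zeta(\sigma,\eta)$ on the complex domain $|\sigma|,|\eta|<2c_0$, real for real arguments, such that the following hold for $l\le M$.*

(i) $\mathbb E_ZF_l=0$.

(ii) *If $\min(1,q-2)\le i\le q-2$, every monomial of $F_l$ that is even in each of $Z_i,\dots,Z_{q-2}$ has coefficient $O(\Delta/\Pi_i)$.*

*All constants are independent of the $\varepsilon_i$.*

*Proof.* Write
$$F=-2e^{-\theta V}\sinh(\theta W)+e^{-\theta(V+W)}\big[\exp\{-\Delta\pi(\theta)(\sigma+\eta V+\eta W)\}-1\big].$$
In the second part, a term of degree $l$ in $\theta$ with $b\ge1$ factors $\Delta\pi(\theta)$ has size of order
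$$\Delta^b\varepsilon_0^{(l-qb)_+}\le\Delta\,\varepsilon_0^{(l-q)_+}. \tag{A.2}$$

The coefficient of $\theta^l$ in the first part is a sum of products of $b$ factors $\Delta\zeta_jB_j$ and $l-b$ factors $\varepsilon_iZ_i$, with $b$ odd. In such a product, let $h$ be the smallest value of $j\wedge q$ among the $B$–factors. One of these factors has size $O(\Delta/\Pi_{h-1})$, and each of them contains $Z_1,\dots,Z_{h-2}$ exactly once.

Let $i\ge1$. Since $b$ is odd, the product can be even in $Z_i,\dots,Z_{q-2}$ only if it contains the factors $\varepsilon_iZ_i,\dots,\varepsilon_{h-2}Z_{h-2}$. Its size is then $O(\Delta/\Pi_i)$. This also holds when that list is empty, because then $\Pi_{h-1}\ge\Pi_i$. Together with (A.2), this proves (ii) for $i\ge1$ and any bounded $\zeta$.

For (i), first take $b\ge3$. A product with nonzero mean is even in $Z_1,\dots,Z_{q-2}$. Extract the factors just listed, with $i=1$, and bound the remaining ones by $O(\varepsilon_0)$. This shows that $l>h$ and that the size is $O(\Delta\varepsilon_0^{l-h})$, which is $O(\Delta\varepsilon_0^{(l-q)_+})$.

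For $b=1$, use the identity $\mathbb E_ZH_j(Z_0)e^{zZ_0}=z^je^{z^2/2}$. Modulo $\theta^{M+1}$, it gives
$$-2\theta\,\mathbb E_Z[We^{-\theta V}]=2\Delta\sum_{j=1}^M\zeta_j(-\theta)^j\varepsilon_0^{(j-q)_+}\exp\Big\{\frac{\theta^2}2\sum_i\varepsilon_i^2\Big\}.$$

It follows that
$$\Gamma_l(\zeta,\sigma,\eta)=\frac{\mathbb E_ZF_l}{\Delta\,\varepsilon_0^{(l-q)_+}},\qquad 1\le l\le M,$$
are polynomials of bounded degree with bounded coefficients, and they vanish at the origin. There, $\partial\Gamma/\partial\zeta$ is triangular with diagonal entries $\pm2$, so its inverse is bounded. The analytic implicit function theorem solves $\Gamma=0$ on a domain of fixed size, with $|\zeta|\lesssim|\sigma|+|\eta|$. This proves (i).

It remains to prove (ii) for $q=2$ and $i=0$. Put $\varepsilon=\varepsilon_0$, so that $\Delta=\varepsilon^2$, and let $\zeta^\circ=(\zeta_3,\zeta_5,\dots)$. In the two exponents defining $F$, consider the terms $\theta V$, $\theta\Delta\zeta_jB_j$ for $j\ge2$, and $\Delta\sigma\pi_2\theta^2$. Each has size $O(\varepsilon^{\deg})$, where $\deg$ is its degree in $\theta$. All other terms have size $O(\varepsilon^{\deg+1})$.

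If $\zeta^\circ=0$, the first two kinds of term are odd in $Z_0$. For odd $l\ge3$, $F_l$ is then odd up to a polynomial of size $O(\varepsilon^{l+1})$, and so $\Gamma_l=O(\varepsilon)$. The derivative of $(\Gamma_3,\Gamma_5,\dots)$ with respect to $\zeta^\circ$ is within $O(c_0)$ of a bounded triangular matrix with diagonal $\pm2$. For small $c_0$, the solution therefore satisfies $\zeta^\circ=O(\varepsilon)$.

Consequently the even part of $F_1=-2W+O(\Delta)$ has size $O(\Delta)$. Every $F_l$ with $l\ge2$ has size $O(\varepsilon^2)=O(\Delta)$. $\square$

### A.4 The random baselines

Let $\theta_0=\min_j\theta_j/2$, and let $C_0$ be a large constant to be fixed later. Give the block $[\tau,\tau+1]$, $\tau=0,1,\dots$, the nominal sample size
$$m=m_\tau=C_0\,n\,e^{-\theta_0\tau}.$$
If $m$ is below a large constant $m_0$, put $\Lambda^\pm(t)=t$ on the block.

Otherwise, take the frequencies (3) with $m$ in place of $n$, rounded up to integers. Put $\varepsilon_i=\varsigma\omega_i^{-r}$ for a small constant $\varsigma$. The identities (4) then hold up to constant factors, with $m$ and $\Delta$ in place of $n$ and $\delta_n$. In particular $\Delta\asymp m^{\gamma-1/2}$. Since $\gamma<1/2$, we can take $\delta=c\,\delta_n$, with $c$ depending on $C_0$, so that $\delta(\tau+1)\le c_0\Delta$ on every such block.

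Choose $M$ and $N_1$ so that $\omega_0^{-rM}\lesssim1/m$ and $(\omega_{i-1}/\omega_i)^{N_1}\lesssim1/m$ for all $i$. Take $\varphi$ from Lemma A.1, with $d=2M^2$ and $N_0=N_1+\lceil a\rceil$, and extend it periodically. Split the block into $\omega_*$ cells, and attach to them signs $\xi_c$ that are uniform and independent within and across blocks. For $t$ in cell $c$, substitute
$$Z_i=\varphi(\omega_it)\quad(i<q-2),\qquad Z_{q-2}=\xi_c\,\varphi(\omega_*t),\qquad \sigma=\delta t/\Delta,\qquad\eta=\delta/\Delta,$$
and $\zeta=\zeta(\sigma,\eta)$. Define
$$\Lambda^\pm(t)=t+V\pm W .$$

By Cauchy's estimates, the bounds on $\zeta$ and on the coefficients in Lemma A.4 also hold for their derivatives in $t$ of any fixed order. Thus $V\pm W$ is a sum of boundedly many smooth terms, each with $j$th derivative $O(\varsigma\omega_i^{j-r})$ for some $i$. Moreover, $V\pm W$ vanishes near the ends of the block. Since $r\ge1$, both hazards lie in $\mathcal H(s,L)$ for all signs, once $\varsigma$ is small enough. Fix such a $\varsigma$.

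Put $S_j^\pm=\exp\{-\theta_j^\pm\Lambda^\pm\}$ and $\bar S_j^\pm=\mathbb E_\xi S_j^\pm$. Each sign affects only its own cell, so
$$S_j^\pm=\bar S_j^\pm+\sum_c\xi_cR_{j,c}^\pm,$$
with $R^\pm_{j,c}$ supported in cell $c$. We claim that, on each block with $m\ge m_0$,
$$\big\|(\bar S_j^+-\bar S_j^-)1_{[\tau,\tau+1]}\big\|_{H^{-a}}\lesssim e^{-\theta_j\tau}m^{-1/2}, \tag{A.3}$$
$$\Big\|\sum_cv_cR_{j,c}^\pm\Big\|_{H^{-a}}\lesssim e^{-\theta_j^\pm\tau}\,\omega_*^{-r-a-1/2}\,|v| . \tag{A.4}$$

To prove (A.3), note that $S_j^+-S_j^-=e^{-\theta_jt}F(\theta_j)$ by (A.1). The function $F$ is bounded on $|\theta|\le1/\varepsilon_0$, so truncating its series after $\theta^M$ changes $F(\theta_j)$ by $O(1/m)$. Averaging over the signs keeps the monomials that are even in $Z_{q-2}$. Decompose each of them as
$$\prod_iZ_i^{\kappa_i}=\prod_i\mu_{\kappa_i}+\sum_{i=0}^{q-2}\Big(\prod_{h<i}Z_h^{\kappa_h}\Big)\big(Z_i^{\kappa_i}-\mu_{\kappa_i}\big)\prod_{h>i}\mu_{\kappa_h}.$$
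By Lemma A.4(i), the contributions of the first terms sum to zero at every $t$. To the $i$th term of the sum, apply Lemma A.2 with $\omega=\omega_i$, $\tilde\omega=\omega_{i-1}$ and $v_c\equiv1$. Apart from the factor $e^{-\theta_j\tau}$ and an error $O(1/m)$, this gives the following bounds.

- If $i\le q-3$, the term vanishes unless $\kappa_{i+1},\dots,\kappa_{q-2}$ are even. By Lemma A.4(ii) and (4), its norm is $\lesssim\Delta\,\Pi_{i+1}^{-1}\omega_i^{-a}\asymp m^{-1/2}$.
- If $i=q-2$, its norm is $\lesssim\Delta\,\Pi_{q-2}^{-1}\omega_*^{-a}\asymp\omega_*^{-2r-a}\lesssim m^{-1/2}$.

This proves (A.3).

For (A.4), expand $\exp\{-\theta_j^\pm(V\pm W)\}$ to order $M$, with error $O(1/m)$. Only the monomials that are odd in $Z_{q-2}$ contribute to $R^\pm_{j,c}$, and their coefficients are $O(\varepsilon_*)$. Odd powers of $\varphi$ have $N_0$ vanishing moments. Lemma A.2 with $\omega=\omega_*$ and $\tilde\omega=\omega_{q-3}$ now gives (A.4).

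### A.5 The distance between the two hypotheses

Let $p_\xi^\pm$ be the density of $(Y,\mathbf X)$ under $(\beta^\pm,\Lambda^\pm)$, and put $\bar p^\pm=\mathbb E_\xi p_\xi^\pm$. In group $j$, the density of $T$ is $\gtrsim e^{-\theta_j^\pm\tau}$ on block $\tau$. Hence the density of $Y$ is $\gtrsim e^{-\theta_j^\pm\tau}g_1(\cdot-\tau)$ for every $\tau$. Also, $\|f'\|_{H^{-\alpha}}\le\|f\|_{H^{-a}}$ for distributional derivatives.

Apply Lemma A.3 to the derivative of $(\bar S_j^+-\bar S_j^-)1_{[\tau,\tau+1]}$ and sum over $\tau$. By (A.3) and the triangle inequality, for large $n$,
$$\chi^2(\bar p^+,\bar p^-)^{1/2}\lesssim\sum_{m_\tau\ge m_0}e^{-\theta_0\tau}m_\tau^{-1/2}+\delta\sum_{m_\tau<m_0}(1+\tau)e^{-3\theta_0\tau/4}\lesssim(C_0n)^{-1/2}. \tag{A.5}$$
The second sum comes from the unperturbed blocks, where the difference is $e^{-\theta_j^+t}-e^{-\theta_jt}$.

Now fix one hypothesis and drop the superscript. Write $p_\xi=\bar p+\sum_c\xi_ch_c$, and let $\mathbf G$ be the Gram matrix of the $h_c$ in $L^2(1/\bar p)$. Its Frobenius norm is the Hilbert–Schmidt norm of $\sum_ch_c\otimes h_c$.

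The part of this operator coming from block $\tau$ has rank at most $\omega_*$. By Lemma A.3 and (A.4), its operator norm is $\lesssim e^{-3\theta_0\tau/2}\omega_*^{-2r-2a-1}$. Since $\omega_*^{2r+2a+1/2}\asymp m_\tau$, we obtain
$$\|\mathbf G\|_F\lesssim\sum_\tau e^{-3\theta_0\tau/2}m_\tau^{-1}\lesssim(C_0n)^{-1}.$$
Let $\tilde\xi$ be an independent copy of $\xi$. For large $C_0$,
$$1+\chi^2\big(\mathbb E_\xi p_\xi^{\otimes n},\bar p^{\otimes n}\big)=\mathbb E(1+\xi'\mathbf G\tilde\xi)^n\le\mathbb Ee^{n\xi'\mathbf G\tilde\xi}\le\det(\mathbf I-n^2\mathbf G^2)^{-1/2}=1+O(C_0^{-2}). \tag{A.6}$$
The second inequality follows on replacing each sign vector in turn by a standard normal vector, using $\cosh z\le e^{z^2/2}$.

By (A.5) and (A.6), the two mixtures $\mathbb E_\xi (p_\xi^\pm)^{\otimes n}$ are at total variation distance $O(C_0^{-1/2})$. This is at most $1/3$ for large $C_0$. Any estimator therefore errs by at least $|\beta^+-\beta^-|/2$, with probability at least $1/3$, under one of the mixtures. The same then holds under one of its components. Since $|\beta^+-\beta^-|\asymp\delta_n$, the theorem follows. $\square$

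## Appendix B: Proof of Theorem 2

All bounds below are uniform over $\beta,b\in\mathcal B$ and $\lambda\in\mathcal H(s,L)$. We condition on the covariates. With probability tending to one, every batch has size of order $n$.

### B.1 Linear functionals and pilots

**Lemma B.1.** *If $\psi\in H^a$ is supported in a fixed bounded interval, the batch estimate of $\int\psi S_j$ is unbiased and has variance $\lesssim\|\psi\|_{H^a}^2/n$.*

*Proof.* Put $\Phi(y)=\int_{-\infty}^y\psi$, so that $\mathbb E\Phi(T)=\int\psi S_j$ in group $j$. Since $\mathbb E|U|<\infty$, the function $\Phi(t)-\mathbb E\Phi(t+U)$ is integrable. Its Fourier transform is $\hat\psi(1-\phi_U)/(i\xi)$, which is also the transform of $\mathbb ER(t+U)$. Hence $\mathbb E\psi^\dagger(t+U)=\Phi(t)$ for almost every $t$, and unbiasedness follows.

By (E1), the multiplier in (5) is $O((1+|\xi|)^a)$. Thus $\|R\|_{L^2}+\|\Phi\|_\infty\lesssim\|\psi\|_{H^a}$. The variance bound follows because $T$, and hence $Y$, has a bounded density. $\square$

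Put $\nu(\omega)=\omega^{(a-r)_+}$, except that $\nu(\omega)=(\log\omega)^{1/2}$ when $a=r$ is not an integer.

**Lemma B.2.** *If $\omega\to\infty$ and $\omega\le n^{1/2}$, then*
$$\|\chi(\hat S_{j,\omega}-S_j)\|_\infty=O_P\big\{\omega^{-r}+(\omega^{2a+1}\log n/n)^{1/2}\big\},\qquad \|\chi\hat S_{j,\omega}\|_{H^a}=O_P\big\{\nu(\omega)+\omega^{2a+1/2}n^{-1/2}\big\}.$$

*Proof.* The bias is $O(\omega^{-r})$. The summands have variance $O(\omega^{2a+1})$, supremum $O(\omega^{a+1})$, and Lipschitz constant $O(\omega^{a+2})$ in $t$. Bernstein's inequality on a grid of polynomial size gives the first bound.

A smooth localization of $S_j$ inside $(0,\infty)$ is $r$–Hölder. Its squared Fourier transform therefore has integral $O(2^{-2rh})$ over $2^h\le|\xi|\le2^{h+1}$. If $r$ is an integer, the localization also belongs to $H^r$. Summing over $h$ gives $\|\chi(K_\omega*S_j)\|_{H^a}\lesssim\nu(\omega)$.

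By Lemma B.1, the $l$th derivative of $\hat S_{j,\omega}$ has variance $O(\omega^{2l+2a+1}/n)$. Interpolation between integer orders bounds the expected squared $H^a$ norm of the localized random part by $O(\omega^{4a+1}/n)$. $\square$

For a function $f$ that equals a constant outside $[1,4]$, let $[f]$ be the $H^a$ norm of $f$ minus that constant. We use the standard inequalities
$$[f_1f_2]\lesssim\|f_1\|_\infty[f_2]+[f_1]\|f_2\|_\infty,\qquad [F\circ f]\le C[f]. \tag{B.1}$$
They hold for $a>0$ and smooth $F$, with $C$ depending on $F$ and $\|f\|_\infty$ (Bahouri et al. 2011, Section 2.8).

By Lemma B.2 and (B.1), each pilot with $\omega\le\bar\omega$ satisfies
$$\|\hat\Lambda_\omega-\ell(\chi S_1)\|_\infty\lesssim\omega^{-r},\qquad[\hat\Lambda_\omega]\lesssim\nu(\omega). \tag{B.2}$$
These bounds hold on an event whose probability is arbitrarily close to one when the constants are large. We condition on the pilots and work on that event. Note that $\ell(\chi S_1)=\Lambda$ on $[2,3]$.

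Outside the simple case, $\bar\omega=\omega_*^{1-1/(4a+4r+2)}$ up to logarithmic factors, and $\omega_{q-3}=\omega_*^{1-(4r-1)/(4a)}$ if $q\ge3$. Since $r\ge1$,
$$\frac3{4a+4r+2}<\min\Big\{1,\frac{4r-1}{4a}\Big\},\qquad\frac r{4a+4r+2}<\frac14 .$$
Therefore $\omega_{q-3}\le\bar\omega\le\omega_*$ for large $n$, and
$$\Pi_{(q-3)_+}\,\bar\varepsilon^{\,3}\lesssim\delta_n,\qquad\bar\varepsilon\lesssim\omega_*^{1/4-r},\qquad\nu(\omega_*)\lesssim\omega_*^{a-r+1/4}. \tag{B.3}$$

### B.2 The recursion

**Lemma B.3.** *Outside the simple case, there is $c_1>0$ such that, for $1\le j\le k$ and $t\in[2,3]$:*

(i) $\|wA_j\|_{H^a}\lesssim N$ *and* $A_j(t)=c_{lj}e^{\vartheta_j\Lambda(t)}+O(n^{-c_1})$;

(ii) $\|J\|_\infty\lesssim\Pi_{q-2}$ *and* $[J]\lesssim\Pi_{(q-3)_+}\nu(\bar\omega)$;

(iii) $\int w(t)P(t,\Lambda(t))\,dt=\int v\,(S_1-\bar S)^2+O(\delta_n)$.

*Proof.* Put $\nu_i=\nu(\omega_i)$ for $i\le q-3$, and $\nu_{q-2}=\nu(\bar\omega)$. Then $[\Lambda_i]\lesssim\nu_i$ by (B.2), and $\Pi_i\nu_i\lesssim N$ by (4) and (B.3). The coefficients $c_{lj}e^{\vartheta_j\Lambda_0}$ of $P_0$ thus satisfy (i). If $q=2$, then $P=P_0$ and $J$ is constant, so (i) and (ii) hold.

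For $1\le i\le q-2$, define
$$|f|_i=\|f\|_\infty+\frac{\varepsilon_{i-1}}{\nu_i}\,[f].$$
These norms decrease in $i$, and by (B.1) they are submultiplicative up to a constant. The increment $d_i=\Lambda_i-\Lambda_{i-1}$ satisfies $|d_i|_i\lesssim\varepsilon_{i-1}$. Since $e_h^{(m)}(u)$ is $u^{(h-m)_+}$ times a smooth function, it follows that
$$|e_h^{(m)}(d_i)|_i\lesssim\varepsilon_{i-1}^{(h-m)_+}.$$
By (6),
$$J_{i,m}=\sum_{h=q-i+1}^kJ_{i-1,h}\,e_h^{(m)}(d_i).$$

We show by induction that
$$|J_{i,m}|_i\lesssim\Pi_{(q-m)_+}\quad(m\ge q-i),\qquad|J_{i,m}|_i\lesssim\varepsilon_{i-1}\Pi_i\quad(m<q-i). \tag{B.4}$$
By the inductive hypothesis, or by the definition of $J_{0,h}$ when $i=1$, the $h$th summand has norm $\lesssim\Pi_{(q-h)_+}\varepsilon_{i-1}^{(h-m)_+}$. If $m\ge q-i$, this is at most $\Pi_{(q-m)_+}$, because each of $\varepsilon_0,\dots,\varepsilon_{i-1}$ is at least $\varepsilon_{i-1}$. If $m<q-i$, the bound has at least one more factor $\varepsilon_{i-1}$ than it has for $m=q-i$. This proves (B.4).

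By translation invariance,
$$P_{i-1}(t,u)-P_i(t,u)=\sum_{m<q-i}J_{i,m}(t)\,e_m(u-\Lambda_i(t)).$$
Since $|e^{\vartheta_j\Lambda_i}|_i\lesssim1$, the coefficient of $e^{-\vartheta_ju}$ in this difference has norm $|\cdot|_i\lesssim\varepsilon_{i-1}\Pi_i$. Its supremum is therefore $O(\varepsilon_0)$, and its seminorm is $[\,\cdot\,]\lesssim\Pi_i\nu_i\lesssim N$. Summing over $i$ proves (i). Part (ii) is (B.4) with $i=q-2$ and $m=2$.

Finally, $|\Lambda-\bar\Lambda|\lesssim\bar\varepsilon$ on $[2,3]$. By (B.4), and because $\bar\varepsilon\le\varepsilon_{q-3}$ when $q\ge3$,
$$P(t,\Lambda(t))=\tfrac12J\,(\Lambda-\bar\Lambda)^2+O\big(\Pi_{(q-3)_+}\bar\varepsilon^{\,3}\big).$$
Substitute $\Lambda-\bar\Lambda=-(S_1-\bar S)/\bar S+O(\bar\varepsilon^{\,2})$ and apply (B.3) to obtain (iii). $\square$

### B.3 The quadratic correction

**Lemma B.4.** *Outside the simple case, $\hat Q=\int v\,(S_1-\bar S)^2+O_P(\delta_n)$.*

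*Proof.* Put $S_*=K_{\omega_*}*S_1$. Given the pilots and $b$, the quantity $Q$ in (7) has mean
$$\int v\,(S_*-\bar S)(2S_1-S_*-\bar S)=\int v\,(S_1-\bar S)^2-\int v\,(S_1-S_*)^2 .$$
The last integral is $O(\Pi_{q-2}\varepsilon_*^2)=O(\delta_n)$.

Up to a constant, $Q$ is a batch estimate with weight $K_{\omega_*}(-\,\cdot)*\{v(2S_1-S_*-\bar S)\}$. By (B.3), this weight has $H^a$ norm $\lesssim\omega_*^a\Pi_{q-2}\bar\varepsilon\lesssim N$. By Lemma B.1, $Q$ has standard deviation $O(\delta_n)$.

Given $\psi_*$, the estimate $\hat Q$ is unbiased for $Q$, with standard deviation $\lesssim n^{-1/2}\|\psi_*\|_{H^a}$. Write $\psi_*$ as the product of $w_0J/(2\bar S^2)$ and $w_0(\hat S_{1,\omega_*}-\bar S)$. Lemmas B.2 and B.3, with (B.1) and (B.3), give
$$\|\psi_*\|_{H^a}=O_P\Big\{\Pi_{q-2}\,\omega_*^{a-r+1/4}+\Pi_{(q-3)_+}\,\nu(\bar\omega)\,\omega_*^{1/4-r}(\log n)^{1/2}\Big\}.$$
The first term is $N$. If $q=2$, the second is $\lesssim\nu(\bar\omega)\lesssim N$. If $q\ge3$, it is at most $N(\varepsilon_*/\varepsilon_{q-3})(\log n)^{1/2}\lesssim N$. Hence $\hat Q-Q=O_P(\delta_n)$. $\square$

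### B.4 The iteration

In the simple case $P(t,u)=e_l(u-\bar\Lambda(t))$ with $l\ge3$. Thus $P(t,\Lambda(t))=O(\bar\varepsilon^{\,3})=o(n^{-1/2})$ on $[2,3]$, because
$$\frac{3r}{2a+2r+1}\ge\frac{3r}{4r+1}>\frac12 .$$
By (B.2), Lemma B.3(i) holds with $\nu(\bar\omega)$ in place of $N$. Here $\nu(\bar\omega)=1$, except in the exceptional case of the theorem. In that case, read $\delta_n$ below as $(\log n/n)^{1/2}$.

In every case, Lemma B.1 and the preceding bounds give, for $b$ independent of the fresh batches,
$$\Psi_l(b)=\sum_{j=1}^k\int wA_j\,\big(e^{-\theta_j\Lambda}-e^{-\vartheta_j\Lambda}\big)+O_P(\delta_n).$$
By Lemma B.3(i) and a Taylor expansion,
$$\Psi(b)=\Big(\int w\Lambda\Big)\mathbf D(b)(b-\beta)+O\big(n^{-c_1}|b-\beta|+|b-\beta|^2\big)+O_P(\delta_n). \tag{B.5}$$

The matrix $\mathbf D(b)$ is invertible. To see this, take $\mathbf z\in\mathbb R^p$. As the $\vartheta_j$ are distinct and positive, we can write $\vartheta_j\mathbf x_j'\mathbf z=\sum_{m=1}^ky_m(-\vartheta_j)^m$. Since $\sum_jc_{lj}(-\vartheta_j)^m=1\{l=m\}$ for $1\le m\le k$, we have $\mathbf D(b)\mathbf z=(y_q,\dots,y_k)'$. If this vector vanishes, then $\mathbf x_j'\mathbf z$ is a polynomial of degree at most $q-2$ in $\vartheta_j$, and regularity forces $\mathbf z=\mathbf 0$. By compactness, $\mathbf D(b)^{-1}$ is bounded on $\mathcal B$.

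Decrease $c_1$ so that $\bar\varepsilon+\delta_n\lesssim n^{-c_1}$. By Lemma B.2, the starting value has error $O_P(n^{-c_1})$. Moreover $\int w\bar\Lambda=\int w\Lambda+O(n^{-c_1})$, and $\int w\Lambda\ge2/L$. Projection onto $\mathcal B$ does not increase the error. By (B.5), after $h$ updates (8) the error is therefore
$$O_P\big(\delta_n+n^{-(h+1)c_1}\big).$$
Taking $h=\lceil1/(2c_1)\rceil$ completes the proof. $\square$

## Appendix C: Proof of Theorem 3

The proof treats the error as a frailty at one time point. Laplace transforms and their analytic continuation are familiar tools for mixed PH models (Elbers and Ridder 1982; Ishwaran 1996; Brinch 2007).

### C.1 Reduction to a regression problem

Under (i), put $h=w^\dagger$, which is bounded because $w$ is smooth. Let $G$ be the law of $\Lambda(t)$ when $t$ has density $w$. Under (ii), choose $t_0$ so that $P(U\le t_0-1)\ge1/2$ throughout the class. Put $h(y)=1\{y>t_0\}$, and let $G$ be the law of $\Lambda(t_0-U)$. In both cases,
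$$\mathbb E\{h(Y)\mid\mathbf X=\mathbf x\}=m_{\beta,G}(\mathbf x):=\mathcal L_G(e^{\mathbf x'\beta}),\qquad\mathcal L_G(\theta)=\int e^{-\theta u}\,G(du).$$

For suitable constants, $G$ lies in the weakly compact set $\mathcal G$ of laws on $[0,\infty)$ with mean at least $c$ and $\int e^{cu^2}G(du)\le C$. Uniformly over $\mathcal G$, the functions $\mathcal L_G$ are entire and bounded on every disc, and $-\mathcal L_G'$ is bounded away from zero on bounded real sets.

On the range of $e^{\mathbf x'\beta}$, the first $O(\log n)$ Taylor coefficients determine $\mathcal L_G$ to within $1/n$. Hence the functions $m_{\beta,G}$ have a $1/n$–net in the supremum norm, of log–cardinality $O(\log^2n)$.

Let $(\hat\beta,\hat G)$ minimize the sum of squares of $h(Y)-m_{\beta,G}(\mathbf X)$ over this net. The excess squared loss is bounded, and its variance is at most a constant times its mean. Bernstein's inequality and a union bound give
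$$\|m_{\hat\beta,\hat G}-m_{\beta,G}\|_{L^2(P_{\mathbf X})}=O_P(n^{-1/2}\log n).$$
It now suffices to prove that, for every $\epsilon\in(0,1)$ and any two parameter pairs,
$$|\tilde\beta-\beta|\le C_\epsilon\,\|m_{\tilde\beta,\tilde G}-m_{\beta,G}\|_{L^2(P_{\mathbf X})}^{1-\epsilon}. \tag{C.1}$$

### C.2 Stability

Let $I$ be the interval in the theorem. For a family of entire functions that is uniformly bounded on every disc, and for any $R$,
$$\sup_{|z|\le R}|f(z)|\le C_{R,\epsilon}\,\|f\|_{L^2(I)}^{1-\epsilon}. \tag{C.2}$$
To see this, enlarge $R$ so that the disc contains $I$. For any $A>1$, the Taylor polynomial $f_d$ of degree $d$ is within $C_AA^{-d}$ of $f$ on the disc. Expansion in Legendre polynomials gives $\sup_{|z|\le R}|f_d|\le C_R^{d+1}\|f_d\|_{L^2(I)}$. Choose $d$ with $A^{-d}\asymp\|f\|_{L^2(I)}$, and choose $A$ with $\log C_R\le\epsilon\log A$. This proves (C.2).

Fix $\mathbf x_2$. Let $\varrho=\varrho(\mathbf x_2)$ be the $L^2(I)$ distance between the two regression functions in the variable $x_1$, raised to the power $1-\epsilon$. By (C.2), they differ by $O(\varrho)$ on any fixed complex disc.

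The function $m_{\beta,G}(\cdot,\mathbf x_2)$ has period $2\pi i/\beta_1$. Hence
$$\big|\mathcal L_{\tilde G}(\theta e^{2\pi i\tilde\beta_1/\beta_1})-\mathcal L_{\tilde G}(\theta)\big|\lesssim\varrho\qquad\text{for }|\theta|=1 .$$
Cauchy's formula for the derivative at zero gives $|e^{2\pi i\tilde\beta_1/\beta_1}-1|\lesssim\varrho$. So $\tilde\beta_1/\beta_1$ is within $O(\varrho)$ of an integer, and by symmetry the same is true of its reciprocal. Both ratios are bounded away from zero and infinity, so for small $\varrho$ the integer is $\pm1$.

The derivatives of the two regression functions in $x_1$ differ by $O(\varrho)$ on $I$. They are bounded away from zero, and have the signs of $-\beta_1$ and $-\tilde\beta_1$. This excludes $-1$. Therefore $|\tilde\beta_1-\beta_1|\lesssim\varrho$, a bound that is trivial when $\varrho$ is not small.

It follows that
$$\big|\mathcal L_G(\theta e^{\mathbf x_2'\beta_2})-\mathcal L_{\tilde G}(\theta e^{\mathbf x_2'\tilde\beta_2})\big|\lesssim\varrho\qquad\text{for }|\theta|=1.$$
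Apply Cauchy's formula again and take logarithms:
$$\big|\mathbf x_2'(\tilde\beta_2-\beta_2)-\log\{\mathcal L_G'(0)/\mathcal L_{\tilde G}'(0)\}\big|\lesssim\varrho(\mathbf x_2).$$
Square this bound and the one for $\beta_1$, and integrate over the law of $\mathbf X_2$. Since $\mathbf X_2$ has a nonsingular covariance matrix, $|\tilde\beta-\beta|^2\lesssim\mathbb E\varrho(\mathbf X_2)^2$. Jensen's inequality and the lower bound on the conditional law of $X_1$ now give (C.1). $\square$
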